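\documentclass[12pt,fleqn,leqno]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\calo}{\mathcal O}
\newcommand{\cale}{\mathcal E}
\newcommand{\calg}{\mathcal G}
\newcommand{\caln}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{Norm estimation and low-rank approximation\\ with an unmatched transpose}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
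We study algorithms that multiply by a matrix $A$ with $n$ columns and by an unmatched transpose $B$, of which we know only that $\|B-A^\top\|\le\delta$. One might expect such access to determine the spectral norm to within $\calo(\delta)$. It does not. Over a wide range of budgets $q$, the shortest interval that $q$ adaptive products can place around $\|A\|$ has length $\frac{\delta}{\pi}\log\log(n/q)+\calo(\delta)$. The projected norm of a randomly started block Arnoldi iteration attains this length. The lower bound already holds for $B=A$, so the same formula gives the optimal transpose-free accuracy for nearly symmetric matrices. In particular, a relative mismatch of any fixed size, however small, forces an approximation factor that is a power of $n/q$. For rank-$k$ approximation in the spectral norm, the optimal excess error is $\frac{\delta}{\pi}\log\min\{k,\log n\}+\calo(\delta)$, which is independent of the dimension when $k$ is fixed. No result assumes a spectral gap or a bound on an eigenvector condition number.
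\end{abstract}

\section{Introduction}\label{sec:intro}

Matrix-free software often comes with a routine that only approximates the transpose. In computed tomography, for instance, the projector $A$ and the backprojector $B$ are usually discretized separately, and $B\ne A^\top$. The same situation occurs without a second routine when $A$ is nearly symmetric, since $A$ then approximates its own transpose. Both cases lie between two well-understood extremes. With the exact transpose, a randomly started Krylov method estimates $\|A\|$ in a number of steps logarithmic in the dimension~\cite{KW92}. Without it, Halikias, Hochstenbach, and Townsend~\cite{HHT26} show that the projected norms of the Arnoldi iteration can follow any nondecreasing curve, and that near-optimal low-rank approximation takes $n$ products. They also survey unmatched transposes, but their query model does not cover them. We therefore ask: how much of the power of $A^\top$ survives when it is replaced by a matrix at distance $\delta$?

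We call $A\in\R^{m\times n}$ and $B\in\R^{n\times m}$ a \emph{$\delta$-pair} if $\|B-A^\top\|\le\delta$, where $\delta>0$. An algorithm makes $q$ matrix-vector products (matvecs), each with $A$ or with $B$, and may be adaptive and randomized. Taking $B=A$ gives the transpose-free (TF) model of~\cite{HHT26} under the promise $\|A-A^\top\|\le\delta$. Our upper bounds hold for all $\delta$-pairs, and our lower bounds hold already in this special case.

The answer is governed by transient growth. A nearly symmetric matrix can have norm far above $\delta$ and still be nilpotent. Matvecs detect a large singular value by amplifying its singular vector, which takes on the order of $\log n$ steps. A nilpotent block of smaller order annihilates the vector before it becomes visible. Such a block can have norm about $\frac\delta\pi\log\log n$, and we prove that nothing larger can stay hidden.

Section~\ref{sec:review} reviews earlier work. Section~\ref{sec:model} sets up the model and proves the growth estimate behind our norm estimators. Section~\ref{sec:norm} treats the spectral norm, Section~\ref{sec:lra} treats low-rank approximation, and Section~\ref{sec:conclusions} lists open problems.

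\medskip\noindent
{\bf Notation:} We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_{S_1}$ for the spectral, Frobenius, and nuclear norms. Singular values $\sigma_j$ and Hermitian eigenvalues $\lambda_j$ are in nonincreasing order, and $\alpha(M)$ is the largest real part of an eigenvalue of $M$. For square $X$, we put $\re X=(X+X^*)/2$ and $\im X=(X-X^*)/(2i)$. Logarithms are natural, and $c,C,C_0,C_1,\dots$ are positive absolute constants. Throughout,
\[
L_t=5+\log(n/t),\qquad 1\le t\le n.
\]

\subsection{Main contributions}
Our results are as follows; see also Table~\ref{tab:summary}.
\begin{enumerate}[leftmargin=*]
\item \textbf{Projected norms are reliable with an unmatched transpose.} Theorem~\ref{thm:upper} shows that block Arnoldi on $BA$, started from $b$ Gaussian vectors, finds $\|A\|$ to within $\frac\delta\pi\log L_b+5\delta$. For nearly symmetric $A$, this covers the projected norms studied in~\cite{HHT26}.
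\item \textbf{No algorithm is more accurate.} Theorem~\ref{thm:lower} shows that $q$ matvecs leave an uncertainty of $\frac\delta\pi\log L_q-C\delta$. The bounds agree up to $\calo(\delta)$, including the constant $1/\pi$ (Corollary~\ref{cor:match}). An interval of length $\calo(\delta)$ costs $\Omega(n)$ matvecs.
\item \textbf{The tolerable relative mismatch is $\pi/\log\log n$.} If $\|B-A^\top\|\le\eps\|A\|$ for a small fixed $\eps$, the best approximation factor grows like a power of $n$, with exponent $e^{-(\pi+o(1))/\eps}$ as $\eps\to0$ (Corollary~\ref{cor:relative}). For constant-factor approximation there is a sharp threshold at $\eps=\pi/\log\log n$.
\item \textbf{Low-rank approximation is more robust than norm estimation.} Theorems~\ref{thm:lra} and~\ref{thm:lra-lower} determine the optimal excess error up to $\calo(\delta)$. The upper bound uses a version of Kahan's perturbation bound in which the rank replaces the dimension (Proposition~\ref{prop:kahan}).
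\end{enumerate}

\begin{table}[htbp]
\centering\footnotesize
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Problem & Upper bound & Lower bound, $q$ matvecs\\
\hline
Interval containing $\|A\|$ & $\frac\delta\pi\log L_b+5\delta$ & $\frac\delta\pi\log L_q-C\delta$\\
Factor for $\|A\|$ when $\delta=\eps\|A\|$ & $C\eps^{-1}n^{C\log(1/\eps)\exp(-\pi/\eps)}$ & $c\,(n/q)^{\exp(-\pi/\eps)/25}$\\
$\|A-\wt A\|-\sigma_{k+1}(A)$, rank $k$ & $\frac\delta\pi\log\min\{k,L_1\}+8\delta$ & $\frac\delta\pi\log\min\{k,L_{q+k}\}-C\delta$\\
\hline
\end{tabular}
\caption{Accuracy with an unmatched transpose. The costs of the upper bounds are given in Theorem~\ref{thm:upper}, Corollary~\ref{cor:relative}, and Theorem~\ref{thm:lra}.}
\label{tab:summary}
\end{table}

\section{A brief review of related work}\label{sec:review}

\subsection{Unmatched and inexact products}
Work on unmatched transposes has concentrated on the convergence of iterative solvers~\cite{ZG00,EH18}. The Krylov spaces of $BA$ that we use are those of BA-GMRES~\cite{HHM22}. Bresch, Lorenz, Schneppe, and Winkler~\cite{BLSW25} compute the norm of the mismatch by a low-memory stochastic search. The noisy power method of Hardt and Price~\cite{HP14} allows a different perturbation at every step. For a single vector, its guarantee requires the component of that perturbation along the dominant eigenvector to be of order $n^{-1/2}$ times the spectral gap. Our perturbation is a fixed linear map, and we restrict only its norm.

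\subsection{Matvec complexity}
With the exact transpose, gap-free bounds for norm estimation and low-rank approximation are given in~\cite{KW92,MM15}, and lower bounds in~\cite{SAR18,BN23,Z26}. For linear systems, Derezi\'nski, Epperly, and Meyer~\cite{DEM26} separate the one-sided and two-sided models. Chen et al.~\cite{CEMMU26} determine the one-sided complexity for normal matrices in terms of the location of the eigenvalues. Our hard matrices are nilpotent, so their eigenvalues carry no information.

Reducing adaptive algorithms to block Krylov data is an idea of Chewi et al.~\cite{Chewi24}. Their general reduction requires $q^2<n$. We use a layered matrix, for which a reduction remains available when $q$ is proportional to $n$. We then compare the data by a truncated second moment, as is customary for spiked random matrices~\cite{PWBM18}.

\subsection{Nearly Hermitian matrices}
Kahan~\cite{Kah73,Kah75} proved that a non-Hermitian perturbation of norm $\delta$ moves the ordered eigenvalues of an $n\times n$ Hermitian matrix by $\calo(\delta\log n)$, and that the logarithm is necessary. Sharp constants are due to Sch\"onhage~\cite{Sch79} and Pokrzywa~\cite{Pok81}. This theory implies that the eigenvalues of $BA$ determine the norm of a square $A$ to within $\calo(\delta\log n)$, which is the best earlier gap-free guarantee we know. The triangular Toeplitz block in our lower bound is a variant of Kahan's example, and Proposition~\ref{prop:kahan} adapts the duality with Volterra operators used by Gohberg and Kre\u{\i}n~\cite{GK70}. We know of no earlier query lower bound for norm estimation that is stated in terms of the mismatch.

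\section{Query model and transient growth}\label{sec:model}

Fix a $\delta$-pair and put $\kappa=\delta/2$. We work with
\begin{equation}\label{eq:M}
M=\begin{bmatrix}0&A\\B&0\end{bmatrix}=H+K,\qquad
H=\begin{bmatrix}0&\bar A\\ \bar A^\top&0\end{bmatrix},\qquad
J=\begin{bmatrix}0\\I_n\end{bmatrix},
\end{equation}
where $\bar A=(A+B^\top)/2$. The matrix $K$ is skew-symmetric with $\|K\|\le\kappa$. The spectrum of $H$ is symmetric about zero, and
\begin{equation}\label{eq:weyl}
|\lambda_j(H)-\sigma_j(A)|\le\kappa,\qquad 1\le j\le\min\{m,n\}.
\end{equation}

\subsection{Hard distributions}
A norm estimator has \emph{width} $\Delta$ if, on every admissible input, its output satisfies $\wh a\le\|A\|\le\wh a+\Delta$ with probability at least $\frac23$. It has \emph{factor} $\rho$ if instead $\wh a\le\|A\|\le\rho\,\wh a$ with that probability.

We call two random matrices \emph{$q$-indistinguishable} if, for every deterministic algorithm making $q$ forward queries, the two transcripts are within total variation distance $\frac18$. Fixing the random seed, as in Yao's principle, extends this bound to randomized algorithms. Thus no event determined by such an algorithm has probability at least $\frac23$ under one matrix and at most $\frac13$ under the other.

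\subsection{The mechanism behind the double logarithm}
The exponential $e^{TM}$ initially grows at the rate $\lambda_1(H)$. The next result shows that the average rate can fall only logarithmically in $T$. Its proof is a finite-time form of the argument behind Carlson's theorem~\cite[\S5.8]{Tit39}.

\begin{proposition}\label{prop:growth}
For $M$ as in \eqref{eq:M} and $T\ge1/\kappa$,
\[
\frac1T\log\|e^{TM}J\|\ \ge\ \lambda_1(H)-\frac{2\kappa}{\pi}\log(\kappa T)-5\kappa .
\]
\end{proposition}
\begin{proof}
Let $v_1,v_2$ be leading left and right unit singular vectors of $\bar A$. Put $v=(v_1;v_2)/\sqrt2$ and $w=Jv_2$, so that $Hv=\lambda_1(H)v$ and $v^\top w=1/\sqrt2$. Let $M_0=M-\lambda_1(H)I$. We have $\|e^{xM_0}\|\le1$ for $x\ge0$ and $\|e^{iyM_0}\|\le e^{\kappa|y|}$ for real $y$. Hence $\varphi(z)=v^\top e^{zM_0}w$ satisfies
\begin{equation}\label{eq:phi}
|\varphi(x+iy)|\le e^{\kappa|y|}\,\|e^{xM_0}w\|\le e^{\kappa|y|},\qquad x\ge0.
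\end{equation}
Since $v^\top M_0=v^\top K$, we also have $|\varphi'(x)|\le\kappa$ for $x\ge0$. At $x_0=1/(4\kappa)$, this gives $\varphi(x_0)\ge1/\sqrt2-1/4>e^{-0.8}$.

On the strip $0\le x\le T$, with $z=x+iy$, define
\[
h(z)=-\frac2\pi\re\Big(z\log\frac zT\Big)+\frac1{3\pi}\Big(7x+\frac{3xy^2-x^3}{T^2}\Big).
\]
This function is continuous on the strip and harmonic inside. The inequalities
\[
y\arg z\ge\frac\pi2|y|-x,\qquad \log\frac{|z|}T\le\frac{y^2}{2T^2},\qquad \frac{x^3}{T^2}\le x
\]
show that $h(z)\ge|y|$. Put $\Gamma=\log\|e^{TM_0}w\|$. By \eqref{eq:phi}, the subharmonic function $\log|\varphi|-\kappa h-\Gamma x/T$ is bounded above on the strip and nonpositive on both boundary lines. It is therefore nonpositive throughout. Evaluating it at $x_0$ gives
\[
\frac\Gamma T\ge-\frac{0.8}{x_0}-\kappa\Big(\frac2\pi\log(4\kappa T)+\frac7{3\pi}\Big)\ge-\frac{2\kappa}\pi\log(\kappa T)-5\kappa .\qedhere
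\]
\end{proof}

A random start overlaps a given direction by about $n^{-1/2}$. Making up this loss at a resolution of $\kappa$ in the growth rate takes time $T\approx\kappa^{-1}\log n$. At that time the proposition loses $\frac\delta\pi\log\log n$.

\section{Spectral norm estimation}\label{sec:norm}

We first analyze the Arnoldi projected norm. We then construct two distributions that no algorithm can tell apart, and deduce that the projected norm is optimal.

\subsection{Krylov approximation of the spectral norm}
Let $\Omega\in\R^{n\times b}$ be a standard Gaussian matrix, where $1\le b\le n$. Let $V$ be an orthonormal basis for the column space of
\[
[\,\Omega,\ (BA)\,\Omega,\ \dots,\ (BA)^\ell\,\Omega\,].
\]
Computing $AV$ takes at most $(2\ell+1)b$ matvecs, and $\|AV\|\le\|A\|$ always holds.

We use one fact about $\Omega$. For any fixed matrix $F$ with $n$ columns,
\begin{equation}\label{eq:start}
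\|F\Omega\|\ge e^{-L_b}\,\|F\|\,\|\Omega\|\quad\text{with probability at least }\tfrac23.
\end{equation}
Indeed, $\|F\Omega\|\ge\|F\|\,\|\Omega^\top g\|$, where $g$ is a leading right singular vector of $F$. The Chernoff bound gives $\Pr(\|\Omega^\top g\|^2\le b/100)\le(e/100)^{b/2}<\frac16$. Since $\E\|\Omega\|\le2\sqrt n$, we also have $\Pr(\|\Omega\|>12\sqrt n)\le\frac16$. Finally, $\sqrt{b/n}/120\ge e^{-L_b}$.

\begin{theorem}\label{thm:upper}
Let $(A,B)$ be a $\delta$-pair and let $\ell\ge7\,(1+\|A\|/\delta)^{1/2}L_b\log L_b$. With probability at least $\frac23$, both of the following hold:
\begin{align}
\|AV\|&\ge\|A\|-\frac\delta\pi\log L_b-5\delta,\label{eq:upper}\\
\|AV\|&\ge\alpha(M)-2\delta.\label{eq:abscissa}
\end{align}
\end{theorem}
\begin{proof}
Write $L=L_b$, $\lambda=\lambda_1(H)$, and $T=L/\kappa$. Let $Q$ be an orthonormal basis for the span of the columns of $M^jJ\Omega$, $0\le j\le2\ell$, and put $M_Q=Q^\top MQ$. Every unit vector $(y;x)$ in this span has $x\in\operatorname{col}(V)$. Therefore
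\[
(y;x)^\top M\,(y;x)=2y^\top Ax+y^\top(B^\top-A)x\le\|AV\|+\kappa=:\mu,
\]
and so $\|e^{TM_Q}\|\le e^{T\mu}$.

We next approximate the exponential by a polynomial, as in the standard analysis of Krylov methods~\cite{HL97}. The numerical ranges of $M$ and $M_Q$ lie in the rectangle $|\re z|\le\lambda$, $|\im z|\le\kappa$. Put $a=\lambda+\kappa$ and define $r>0$ by $\cosh r=1+\kappa/a$. The rectangle lies in the ellipse with foci $\pm a$ and semimajor axis $a+\kappa$, whose points are $z=a(\zeta+\zeta^{-1})/2$ with $1\le|\zeta|\le e^r$. We have
\[
e^{Tz}=\sum_{j\in\mathbb Z}I_j(aT)\,\zeta^j,
\]
with Bessel coefficients $I_j=I_{-j}\ge0$. The terms with $|j|\le2\ell$ form a polynomial $p(z)$ of degree at most $2\ell$. On the ellipse,
\[
|e^{Tz}-p(z)|\le2e^{-2r\ell}\sum_{j\in\mathbb Z}I_j(aT)e^{2rj}=2e^{aT\cosh2r-2r\ell}\le2e^{T\lambda+7L-2r\ell},
\]
because $a\cosh2r=a+4\kappa+2\kappa^2/a\le\lambda+7\kappa$.

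By the Crouzeix--Palencia theorem~\cite{CP17}, the norm of an entire function of a matrix is at most $1+\sqrt2$ times its maximum modulus on the numerical range. We apply this to $M$ and $M_Q$ and use $p(M)J\Omega=Q\,p(M_Q)Q^\top J\Omega$. On the event \eqref{eq:start} for $F=e^{TM}J$, we obtain
\begin{equation}\label{eq:compare}
e^{-L}\|e^{TM}J\|\le e^{T\mu}+10\,e^{T\lambda+7L-2r\ell}.
\end{equation}
Since $\cosh s\le1+s^2$ on $[0,1]$, we have $r^2\ge\kappa/a\ge\delta/(2\|A\|+2\delta)$. As $L\ge5$, it follows that
\[
2r\ell\ge7\sqrt2\,L\log L\ge\tfrac2\pi L\log L+13L+\log20.
\]
By Proposition~\ref{prop:growth}, the last term of \eqref{eq:compare} is then at most half of the left side. Taking logarithms gives
\begin{equation}\label{eq:rate}
\|AV\|=\mu-\kappa\ge\frac1T\log\|e^{TM}J\|-3\kappa .
\end{equation}
Proposition~\ref{prop:growth} and \eqref{eq:weyl} now yield \eqref{eq:upper}.

For \eqref{eq:abscissa}, we may assume $\alpha(M)\ge\kappa$. Let $(y;x)$ be an eigenvector for an eigenvalue $\nu$ with $\re\nu=\alpha(M)$. Then $x\ne0$, and $(-y;x)$ is an eigenvector for $-\nu$. Hence $e^{TM}Jx=(\sinh(T\nu)\,y;\ \cosh(T\nu)\,x)$, and
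\[
\|e^{TM}J\|\ge|\cosh T\nu|\ge\sinh(T\alpha(M))\ge\tfrac13e^{T\alpha(M)}.
\]
Substituting this in \eqref{eq:rate} proves \eqref{eq:abscissa}.
\end{proof}

When $B=A$, the space above lies in an ordinary Krylov space of $A$. This gives a positive counterpart to the arbitrary curves of~\cite[\S4.1]{HHT26}.

\begin{corollary}
Suppose $\|A-A^\top\|\le\delta$. Run $k\ge2\ell+1$ steps of Arnoldi on $A$ from a Gaussian vector, with $\ell$ as in Theorem~\ref{thm:upper} for $b=1$. With probability at least $\frac23$, the Hessenberg matrix satisfies
\[
0\le\|A\|-\|H_{k+1,k}\|\le\frac\delta\pi\log(5+\log n)+5\delta.
\]
\end{corollary}
\begin{proof}
The quantity $\|H_{k+1,k}\|$ is the norm of $A$ restricted to the Krylov space of order $k$, and this space contains $\operatorname{col}(V)$.
\end{proof}

\subsection{Hiding a shift from all algorithms}
The pathologies in~\cite{HHT26} come from a weighted shift aligned with the starting vector. We now hide a short shift from every randomized algorithm at once.

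Fix integers $N\ge1$ and $d\ge2q$, a number $\theta\ge6$, and $\tau\in\{0,\theta\}$. Let $G_1,\dots,G_N\in\R^{d\times d}$ have $\caln(0,1/d)$ entries, and let $O_0,\dots,O_N$ be Haar orthogonal matrices of order $d+1$, all independent. On $N+1$ copies of $\R^{d+1}$, which we call layers, define
\begin{equation}\label{eq:S}
S_\tau(x_0;\dots;x_N)=(0;\,O_1D_1O_0^\top x_0;\,\dots;\,O_ND_NO_{N-1}^\top x_{N-1}),\qquad D_j=\tau\oplus G_j.
\end{equation}
Thus $S_\tau$ is orthogonally similar to $\tau Z\oplus S_G$, where $Z$ is the nilpotent shift of order $N+1$ and $\|S_G\|=\max_j\|G_j\|$.

Let $F_0,\dots,F_N\in\R^{(d+1)\times q}$ be further independent matrices with $\caln(0,1/d)$ entries, and put
\[
X_0=F_0,\qquad X_j=[\,D_jX_{j-1},\ F_j\,],\qquad Y_j=X_j^\top X_j.
\]
The Gram matrices $Y=(Y_0,\dots,Y_N)$ contain everything an algorithm can learn.

\begin{proposition}\label{prop:simulate}
For every deterministic algorithm making $q$ forward queries to $S_\tau$, there is a randomized map, independent of $\tau$, that turns $Y$ into a transcript with the correct distribution.
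\end{proposition}
\begin{proof}
A query applies each $O_j$ and each $O_j^\top$ at most once. We sample these matrices only as they are needed. At any moment, $O_j$ has been specified on a subspace $\cale_j$. Condition on all the $D_i$ and on the evaluations so far. By invariance of Haar measure and induction, the restrictions $O_j:\cale_j^\perp\to(O_j\cale_j)^\perp$ are independent, uniformly random isometries. The following two rules therefore produce the correct law.

To evaluate $O_jy$ with $y\notin\cale_j$, map the normalized component of $y$ in $\cale_j^\perp$ to a uniformly random unit vector in $(O_j\cale_j)^\perp$, drawn with fresh randomness.

To evaluate $O_j^\top x$ with $x\notin O_j\cale_j$, we need a uniformly random unit vector in $\cale_j^\perp$ as the preimage of the normalized component of $x$ in $(O_j\cale_j)^\perp$. We obtain it by projecting the next unused column of $F_j$ onto $\cale_j^\perp$ and normalizing. That column is independent of the $D_i$ and of the past, and $q$ columns suffice.

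By induction, every vector that arises on the domain side of $O_j$ has the form $X_jc$, since $D_{j+1}X_jc=X_{j+1}(c;0)$. The rules use only linear combinations and inner products of such vectors. They can thus be carried out on the coefficient vectors $c$, using $Y_j$ for the inner products.
\end{proof}

It remains to show that $Y$ hardly depends on $\tau$. We use the Gaussian bound~\cite{DS01} that, for $p\le d$, all singular values of a $d\times p$ matrix with independent $\caln(0,1/d)$ entries are within $\sqrt{p/d}+t$ of $1$, except with probability $2e^{-dt^2/2}$.

\begin{proposition}\label{prop:gram}
If $d\ge C_0\,\theta^{7N}q$, then the laws of $Y$ for $\tau=0$ and $\tau=\theta$ are within total variation distance $\frac1{10}$.
\end{proposition}
\begin{proof}
Put $p_j=(j+1)q$ and $\eta=10^{-3}$. Let $\xi_j^\top$ and $a_j^\top$ be the first rows of $F_j$ and $X_j$, and let $W_j$ be the Gram matrix of the remaining $d$ rows of $X_j$. Then
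\[
Y_j=W_j+a_ja_j^\top,\qquad a_0=\xi_0,\qquad a_j=(\tau a_{j-1};\xi_j).
\]
The vector $\xi=(\xi_0;\dots;\xi_N)$ is independent of $W=(W_j)_j$, and $\xi\mapsto a_j$ is linear with norm at most $\theta^N$. The density $\nu$ of $W$ does not depend on $\tau$. We show that the law of $Y$ is within $\frac1{20}$ of $\nu$ for either value of $\tau$.

{\bf Step 1: the density.} Given the earlier layers, the last $d$ rows of $X_j$ are independent $\caln(0,\Sigma_j/d)$ vectors, where $\Sigma_0=I_q$ and $\Sigma_j=W_{j-1}\oplus I_q$. Multiplying the Wishart densities gives, for positive definite $W_j$,
\begin{equation}\label{eq:density}
\log\nu(W)=\sum_{j=0}^Nc_j\log\det W_j-\frac d2\sum_{j=0}^{N-1}\tr\big(W_j^{-1}W_{j+1}^\circ\big)+\text{(affine in $W$)}.
\end{equation}
Here $W_{j+1}^\circ$ is the leading $p_j\times p_j$ block of $W_{j+1}$. The coefficients are $c_j=-(p_j+1)/2$ for $j<N$ and $c_N=(d-p_N-1)/2$, so $|c_j|\le d/2$.

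{\bf Step 2: truncation.} Let $\calg=\{W:\frac12I\preceq W_j\preceq2I\text{ for all }j\}$. For $C_0$ large, the Gaussian bound shows that, with probability at least $1-\eta$, the eigenvalues of all the matrices $\Sigma_j^{-1/2}W_j\Sigma_j^{-1/2}$ are within $1/(2N+2)$ of $1$. By induction on $j$, this implies $W\in\calg$.

Call $\xi$ \emph{good} if $\|\xi\|^2\le p_N/(\eta d)$. By Markov's inequality, this fails with probability at most $\eta$. For good $\xi$ and large $C_0$,
\[
\|a_j\|^2\le\omega:=\theta^{2N}p_N/(\eta d)\le\tfrac18.
\]
Write $h=(a_ja_j^\top)_j$ and define
\[
\wt\nu(Y)=\E_\xi\big[\mathbf 1_{\xi\text{ good}}\,\mathbf 1_\calg(Y-h)\,\nu(Y-h)\big].
\]
This function lies below the density of $Y$ and has integral at least $1-2\eta$.

Let $\xi'$ be an independent copy of $\xi$, with associated $a_j'$ and $h'$. We expand $\wt\nu^2$ and substitute $W=Y-h-h'$. On the support of the integrand, $W+h'\in\calg$, so $W$ lies in $\calg'=\{W:\frac14I\preceq W_j\preceq2I\text{ for all }j\}$. Hence
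\begin{equation}\label{eq:second}
\int\frac{\wt\nu^2}\nu\le\E\big[\mathbf 1_{\xi,\xi'\text{ good}}\,\mathbf 1_{\calg'}(W)\,e^{\mathsf D\log\nu}\big],
\end{equation}
where $W\sim\nu$ is independent of $\xi,\xi'$, and $\mathsf D$ denotes the mixed difference
\[
\mathsf Dg=g(W+h)+g(W+h')-g(W)-g(W+h+h').
\]

{\bf Step 3: the mixed difference.} Affine functions have zero mixed difference. To treat the other terms of \eqref{eq:density} on the event in \eqref{eq:second}, fix $j$ and put
\[
u=W_j^{-1/2}a_j,\quad u'=W_j^{-1/2}a_j',\quad \gamma_j=u^\top u',\quad x=1+\|u\|^2,\quad y=1+\|u'\|^2 .
\]
Then $\|u\|^2,\|u'\|^2\le\frac12$, and
\[
0\le\mathsf D\log\det W_j=-\log\big(1-\gamma_j^2/(xy)\big)\le2\gamma_j^2.
\]
For the trace term, note that the leading block of $a_{j+1}a_{j+1}^\top$ is $\tau^2a_ja_j^\top$. At the point $W+sh+th'$, the trace therefore equals
\[
\tau^2p_j+\tr\big((I+s\,uu^\top+t\,u'u'^\top)^{-1}E_j\big),\qquad E_j=W_j^{-1/2}W_{j+1}^\circ W_j^{-1/2}-\tau^2I,
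\]
and $\|E_j\|\le\max\{8,\theta^2\}=\theta^2$. By the Woodbury formula, the mixed difference of the inverse is
\[
\frac1{xy-\gamma_j^2}\ [\,u\ \ u'\,]\begin{bmatrix}\gamma_j^2/x&-\gamma_j\\-\gamma_j&\gamma_j^2/y\end{bmatrix}[\,u\ \ u'\,]^\top,\qquad xy-\gamma_j^2\ge1.
\]
Put $\wt\gamma_j=\theta^{-2}u^\top E_ju'$ for $j<N$, and $\wt\gamma_N=0$. The mixed difference of the trace is then at most $\theta^2(\gamma_j^2+2|\gamma_j\wt\gamma_j|)\le\theta^2(2\gamma_j^2+\wt\gamma_j^2)$ in absolute value. Summing over $j$ gives
\[
\mathsf D\log\nu\le\Psi:=2d\,\theta^2\sum_{j=0}^N(\gamma_j^2+\wt\gamma_j^2).
\]

{\bf Step 4: integration.} Fix $W\in\calg'$ and a good $\xi'$, and drop the restriction on $\xi$. Each $\gamma_j$ and $\wt\gamma_j$ is a linear form in $\xi$ with variance at most $16\,\theta^{2N}\omega/d$. So $\Psi$ is a positive semidefinite quadratic form in a Gaussian vector, with mean
\[
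\psi\le64(N+1)\,\theta^{2N+2}\omega=\frac{64(N+1)^2\theta^{4N+2}q}{\eta d}\le\frac{64}{\eta\,C_0}.
\]
Diagonalizing the form gives $\E_\xi e^\Psi\le(1-2\psi)^{-1/2}\le1+\eta$ for large $C_0$. By \eqref{eq:second},
\[
\int\frac{(\wt\nu-\nu)^2}\nu\le(1+\eta)-2(1-2\eta)+1=5\eta.
\]
By Cauchy--Schwarz, the law of $Y$ is within total variation distance $\frac12(\sqrt{5\eta}+2\eta)<\frac1{20}$ of $\nu$.
\end{proof}

The shift $S_\tau$ is far from symmetric. We correct this by applying a polynomial with small imaginary part on the unit circle.

\begin{proposition}\label{prop:hard}
Let $\delta>0$, $\theta\ge6$, $N\ge1$, and $n\ge C_1\theta^{9N}q$. There are $q$-indistinguishable random matrices $A_0,A_1\in\R^{n\times n}$ such that, almost surely,
\begin{gather*}
\|A_i-A_i^\top\|\le\delta\quad(i=0,1),\qquad \|A_0\|\le2\delta/\theta,\qquad\sigma_{N+1}(A_1)\le2\delta/\theta,\\
\frac\delta\pi(\log N-1)\le\lambda_1(\re A_1)\le\|A_1\|\le\frac\delta\pi(\log N+1).
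\end{gather*}
\end{proposition}
\begin{proof}
Define
\[
f(z)=\frac\delta\pi\sum_{j=1}^N\Big(1-\frac j{N+1}\Big)\frac{z^j}j.
\]
The function $\im f(e^{it})$ is a Fej\'er mean of the sawtooth $\frac\delta\pi\cdot\frac{\pi-t}2$, $0<t<2\pi$. Thus $|\im f|\le\delta/2$ on the unit circle. By Sz.-Nagy's dilation theorem, for every contraction $X$ there is a unitary operator $U$ such that $f(X)$ is a compression of $f(U)$. Consequently $\|f(X)-f(X)^\top\|\le\delta$ for every real contraction $X$.

Take $d=\lfloor n/(N+1)\rfloor-1$ in \eqref{eq:S}. Let $A_0=f(S_0/\theta)$ and $A_1=f(S_\theta/\theta)$, padded with zeros to order $n$. A query to $A_i$ can be answered with $N$ queries to $S_\tau$. Since $N+1\le\theta^N$, we have $d\ge C_0\theta^{7N}Nq$ for suitable $C_1$. Propositions~\ref{prop:simulate} and~\ref{prop:gram}, with $Nq$ in place of $q$, show that the transcripts are within distance $\frac1{10}$. Now condition both matrices on the event $\|S_G\|\le3$. It has probability at least $0.99$, so the distance remains below $\frac18$.

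On this event, $S_\tau/\theta$ is a contraction, which gives the symmetry bound and $\|A_1\|\le f(1)\le\frac\delta\pi(\log N+1)$. Up to orthogonal similarity and padding,
\[
A_0=0\oplus f(S_G/\theta),\qquad A_1=f(Z)\oplus f(S_G/\theta).
\]
We have $\|f(S_G/\theta)\|\le-\frac\delta\pi\log(1-3/\theta)\le2\delta/\theta$, and $f(Z)$ has rank $N$. Finally, for the unit vector $e\in\R^{N+1}$ with equal entries,
\[
e^\top f(Z)\,e=\frac\delta\pi\sum_{j=1}^N\frac1j\Big(1-\frac j{N+1}\Big)^2\ge\frac\delta\pi\Big(\sum_{j=1}^N\frac1j-\frac32\Big)\ge\frac\delta\pi(\log N-1).\qedhere
\]
\end{proof}

\subsection{Query complexity lower bound}
We now hide the longest shift that the query budget allows.

\begin{theorem}\label{thm:lower}
Let $1\le q\le n$. Suppose a randomized, adaptive TF algorithm makes $q$ queries and has width $\Delta$ on the $n\times n$ matrices with $\|A-A^\top\|\le\delta$. Then
\[
\Delta\ge\frac\delta\pi\log L_q-C\delta.
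\]
The same bound therefore holds for algorithms on $\delta$-pairs.
\end{theorem}
\begin{proof}
Take $\theta=6$ and
\begin{equation}\label{eq:N}
N=N_q:=\Big\lfloor\frac{\log(n/(C_1q))}{9\log6}\Big\rfloor.
\end{equation}
If $N<1$, then $L_q$ is bounded by a constant and the claim is trivial. Otherwise $cL_q\le N\le L_q$, and Proposition~\ref{prop:hard} applies. On $A_0$, the output satisfies $\wh a\le\delta/3$ with probability at least $\frac23$. On $A_1$, it satisfies $\wh a\ge\frac\delta\pi(\log N-1)-\Delta$ with probability at least $\frac23$. By indistinguishability these two events cannot be disjoint, so $\Delta\ge\frac\delta\pi(\log N-1)-\delta/3$.
\end{proof}

Adding $sI$ with $s\ge0$ to both matrices preserves the argument, so the obstruction persists when $\|A\|$ is arbitrarily large compared with $\delta$. Together, the two theorems determine the optimal width.

\begin{corollary}\label{cor:match}
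Suppose $\delta\log L_q\le1$ and $C\delta^{-1/2}L_q\log L_q\le q\le\delta^{1/2}n$. On $n\times n$ $\delta$-pairs with $\|A\|\le1$, the optimal width with $q$ matvecs is
\[
\frac\delta\pi\log\big(5+\log(n/q)\big)+\calo(\delta),
\]
with an absolute implied constant. The same holds for TF algorithms on matrices with $\|A\|\le1$ and $\|A-A^\top\|\le\delta$.
\end{corollary}
\begin{proof}
The matrices used in Theorem~\ref{thm:lower} have norm at most $\frac\delta\pi(\log L_q+1)\le1$, which gives the lower bound. For the upper bound, take $\ell=\lceil C_2\delta^{-1/2}L_q\log L_q\rceil$ and $b=\lfloor q/(2\ell+1)\rfloor$. Then $b\ge1$ if $C\ge5C_2$. Since $\delta^{-1/2}\le n/q$,
\[
L_b\le L_q+\log(4\ell+2)\le(4+\log C_2)\,L_q.
\]
For $C_2$ large, Theorem~\ref{thm:upper} thus applies, and $\log L_b\le\log L_q+\calo(1)$.
\end{proof}

Additional matvecs help remarkably little. For fixed $\delta/\|A\|$, a budget of $n^{0.99}$ improves the guarantee of a polylogarithmic budget by only $\calo(\delta)$.

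\subsection{Relative mismatch}
A mismatch is often reported as a fraction of $\|A\|$. If that fraction stays fixed as $n$ grows, the additive error above becomes a polynomial factor.

\begin{corollary}\label{cor:relative}
Let $\eps>0$ be at most a sufficiently small constant, and consider $n\times n$ pairs with $\|B-A^\top\|\le\eps\|A\|$. Every algorithm making $q\le n$ queries has factor at least $c\,(n/q)^{\exp(-\pi/\eps)/25}$, even if $B=A$. Conversely, at most $e^{\pi/\eps}$ matvecs suffice for the factor $C\eps^{-1}n^{C\log(1/\eps)\exp(-\pi/\eps)}$.
\end{corollary}
\begin{proof}
Take $\delta=1$, $N=\lceil e^{1+\pi/\eps}\rceil$, and $\theta=(n/(C_1q))^{1/(9N)}$. Since $9N\le25e^{\pi/\eps}$, it suffices for the lower bound to show that the factor is at least $\theta/8$. This is trivial if $\theta<6$. Otherwise, add $6/(\eps\theta)$ times the identity to the matrices of Proposition~\ref{prop:hard}. The first then has $\|A-A^\top\|\le4/\theta$ and norm between $4/(\eps\theta)$ and $8/(\eps\theta)$. The second has $\|A-A^\top\|\le1$ and norm at least $1/\eps$. Both are admissible, and a factor below $\theta/8$ would distinguish them.

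For the upper bound, normalize $\|A\|=1$, so that $\kappa=\eps/2$ and $\|M\|\le2$. Put
\[
\ell=\Big\lfloor\frac{e^{\pi/\eps-4\pi}}{3\log(4/\eps)}\Big\rfloor\ge1,\qquad \kappa T=2\ell\log(4/\eps)<e^{\pi/\eps-4\pi}.
\]
Suppose $\|(BA)^\ell\|\le\kappa^{2\ell}$. Since $M^{2\ell}J=J(BA)^\ell$, we get $\|M^jJ\|\le\kappa^j(2/\kappa)^{2\ell}$ for all $j$, and hence $\|e^{TM}J\|\le e^{2\kappa T}$. Proposition~\ref{prop:growth} then gives $\frac\eps\pi\log(\kappa T)\ge1-4\eps$, a contradiction. Thus $\|(BA)^\ell\|>\kappa^{2\ell}$. For a Gaussian vector $g$, the estimate
\[
\wh a=\tfrac12\big(\|(BA)^\ell g\|/\|g\|\big)^{1/(2\ell)}
\]
never exceeds $\|A\|$. By \eqref{eq:start}, it is at least $\frac\eps4(e^5n)^{-1/(2\ell)}\|A\|$ with probability at least $\frac23$.
\end{proof}

Now let $\eps=t\pi/\log\log n$ with $t$ fixed. If $t<1$, Theorem~\ref{thm:upper} gives the factor $1/(1-t)+o(1)$ with polylogarithmically many matvecs. If $t>1$, Corollary~\ref{cor:relative} shows that the factor tends to infinity even with $n^{0.99}$ matvecs.

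\section{Low-rank approximation}\label{sec:lra}

We now seek a matrix $\wt A$ of rank at most $k$ with $\|A-\wt A\|\le\sigma_{k+1}(A)+\Delta$, where $1\le k<\min\{m,n\}$. With the exact transpose, this problem and norm estimation are solved by essentially the same iteration. With an unmatched transpose, their optimal errors differ. The reason is that a large singular value can be hidden only together with exponentially many others.

\subsection{A dimension-free perturbation bound}
The following inequality makes this precise. The block $f(Z)$ above, with $N=k$, shows that the constant $2/\pi$ is sharp.

\begin{proposition}\label{prop:kahan}
Let $M$ be any square matrix of order greater than $k\ge1$, with $H=\re M$ and $\|\im M\|\le\kappa$. Then
\[
\lambda_1(H)\le\max\{\alpha(M),\,\lambda_{k+1}(H)\}+\kappa\Big(\frac2\pi\log k+6\Big).
\]
\end{proposition}
\begin{proof}
After a real shift, the maximum is zero. After a unitary similarity, $M$ is upper triangular. The positive part $H_+$ of $H$ has rank $r\le k$, and we may assume $r\ge1$.

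Let $P\succeq0$ have trace one, and let $X$ be the upper triangular matrix with real diagonal and $\re X=P$. For $t>0$, put $Y=X(I+tX)^{-1}$. Then
\[
\re Y=(I+tX)^{-*}(P+tX^*X)(I+tX)^{-1}\succeq t\,Y^*Y.
\]
In particular, $\re Y\succeq0$ and $\|Y\|\le1/t$. The matrix $X-Y=tXY$ is upper triangular with nonnegative diagonal, so $\re\tr(M(X-Y))\le0$. Separating Hermitian and skew-Hermitian parts gives
\[
\tr(HP)\le\tr(H\re Y)+\kappa\,t\,\|XY\|_{S_1}.
\]
Write $s_j=\sigma_j(X)$. Since $(I+tX)^*(I+tX)\succeq I$, we have $\sigma_j(Y)\le\min\{s_j,1/t\}$. Using $\|XY\|_{S_1}\le\sum_js_j\sigma_j(Y)$, we arrive at
\begin{equation}\label{eq:dual}
\tr(HP)\le\frac{\tr H_+}t+\kappa\sum_js_j\min\{1,ts_j\}.
\end{equation}

We also need the weak-type bound $s_j\le4/j$, which follows from Kolmogorov's argument. We have
\[
t\|Y\|_F^2\le\tr\re Y=\sum_i\frac{P_{ii}}{1+tP_{ii}}\le1.
\]
Let $s_j>0$. On a $j$-dimensional subspace, $\|Xz\|\ge s_j\|z\|$, and there $\|(I+tX)z\|\le(t+1/s_j)\|Xz\|$. Thus $\sigma_j(Y)\ge s_j/(1+ts_j)$. Taking $t=1/s_j$ gives $js_j/4\le1$.

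We apply \eqref{eq:dual} twice. First, let $P$ be $1/r$ times the orthogonal projector onto the range of $H_+$, and let $t=2r$. Then $\|X\|_F^2\le2\|P\|_F^2=2/r$, so $\sum_{j\le r}s_j\le\sqrt2$. Hence
\[
\frac{\tr H_+}{2r}\le\kappa\Big(\sqrt2+\sum_{j>r}\frac{32r}{j^2}\Big)\le34\kappa,\qquad\text{so}\qquad\tr H_+\le68k\kappa.
\]

Second, let $P=vv^*$ for a leading unit eigenvector $v$ of $H$, and let $t=68k$. After a diagonal unitary similarity, $v_i\ge0$. Partition $[0,1]$ into consecutive intervals of lengths $v_i^2$. Apart from zero rows and columns, $X$ is the compression of the operator $g\mapsto2\int_x^1g$ to the normalized indicators of these intervals. This operator is twice a Volterra operator, and its singular values are $4/((2j-1)\pi)$. They bound the $s_j$ from above. Splitting the sum in \eqref{eq:dual} at $j=t$, we conclude that
\[
\lambda_1(H)\le\kappa+\kappa\Big(\frac4\pi+\frac2\pi\log(2t)+\frac4{\pi^2}\Big)\le\kappa\Big(\frac2\pi\log k+6\Big).\qedhere
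\]
\end{proof}

\subsection{Low-rank approximation by exchanges}
We improve a $k$-dimensional subspace repeatedly, using Theorem~\ref{thm:upper} to find a direction in which the residual is large.

\begin{theorem}\label{thm:lra}
Given $\delta$ and a bound $\beta\ge\max\{\|A\|,\delta\}$, an algorithm using
\[
\calo\big(k\,(\beta/\delta)^{3/2}\log(2k\beta/\delta)\,L_1\log L_1\big)
\]
matvecs with a $\delta$-pair returns a matrix $\wt A$ of rank at most $k$ such that, with probability at least $\frac23$,
\[
\|A-\wt A\|\le\sigma_{k+1}(A)+\frac\delta\pi\log\min\{k,L_1\}+8\delta.
\]
\end{theorem}
\begin{proof}
Write $\sigma=\sigma_{k+1}(A)$. We maintain a matrix $X\in\R^{n\times k}$ with orthonormal columns, initially arbitrary, together with $AX$. We perform $r=\lceil k\beta/\delta\rceil$ rounds.

In each round, choose $U\in\R^{m\times k}$ with orthonormal columns whose span contains $\operatorname{col}(AX)$, and put $R=(I-UU^\top)A$. Then $R$ and $B(I-UU^\top)$ form a $\delta$-pair, with $\|R\|\le\beta$ and $\sigma_{k+1}(R)\le\sigma$. Let $M_R$ be the matrix \eqref{eq:M} for this pair. Run the method of Theorem~\ref{thm:upper} with $b=1$ independently $\calo(\log2r)$ times, and keep the unit vector $x$ with the largest value of $\|Rx\|$. Since $RX=0$, we can arrange that $x\perp\operatorname{col}(X)$ without decreasing this value. Put $\rho=\|Rx\|$. With probability at least $\frac23$, every round satisfies
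\begin{equation}\label{eq:round}
\|R\|\le\rho+\frac\delta\pi\log L_1+5\delta,\qquad\alpha(M_R)\le\rho+2\delta.
\end{equation}
To end the round, replace $X$ by $[X\ x]\,W$, where $W$ holds the $k$ leading right singular vectors of $A[X\ x]$.

We measure progress by $\|AX\|_{S_1}\le k\beta$. Choose a unit vector $u\perp\operatorname{col}(U)$ with $Rx=\rho u$. The matrix $[U\ u]^\top A\,[X\ x]$ is block triangular with diagonal blocks $U^\top AX$ and $\rho$. Discarding the off-diagonal block cannot increase the nuclear norm, so
\[
\|A[X\ x]\|_{S_1}\ge\|AX\|_{S_1}+\rho.
\]
The truncation removes one singular value, which is at most $\sigma$. Each round therefore changes $\|AX\|_{S_1}$ by at least $\rho-\sigma$. It follows that the round with the smallest $\rho$ has $\rho\le\sigma+k\beta/r\le\sigma+\delta$.

For that round, return $\wt A=U(BU)^\top$. Then $\|A-\wt A\|\le\|R\|+\delta$. The first inequality in \eqref{eq:round} gives $\|R\|\le\sigma+\frac\delta\pi\log L_1+6\delta$. The second, together with Proposition~\ref{prop:kahan} and \eqref{eq:weyl}, gives
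\[
\|R\|\le\frac\delta2+\max\Big\{\sigma+3\delta,\ \sigma+\frac\delta2\Big\}+\frac\delta\pi\log k+3\delta\le\sigma+\frac\delta\pi\log k+7\delta.
\]
The matvec count is that of $\calo(r\log2r)$ runs of Theorem~\ref{thm:upper}, plus $\calo(k+r)$.
\end{proof}

\subsection{Query complexity lower bound}
Both terms in the minimum are necessary.

\begin{theorem}\label{thm:lra-lower}
Let $q+k\le n$. Suppose a randomized, adaptive TF algorithm makes $q$ queries and returns a matrix $\wt A$ of rank at most $k$. If $\|A-\wt A\|\le\sigma_{k+1}(A)+\Delta$ with probability at least $\frac23$ for every $n\times n$ matrix with $\|A-A^\top\|\le\delta$, then
\[
\Delta\ge\frac\delta\pi\log\min\{k,L_{q+k}\}-C\delta.
\]
\end{theorem}
\begin{proof}
Take $\theta=6$ and $N=\min\{k,N_{q+k}\}$, with the notation of \eqref{eq:N}. As before, we may assume $N\ge1$, and then $N\ge c\min\{k,L_{q+k}\}$. Let $A_0,A_1$ be the $(q+k)$-indistinguishable matrices of Proposition~\ref{prop:hard}.

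Run the algorithm, and let $\Pi$ be the orthogonal projector onto the row space of $\wt A$. Another $k$ queries determine $\|A\Pi\|$. On $A_0$, this number is always at most $\delta/3$. On $A_1$, we have $\sigma_{k+1}(A_1)\le\delta/3$, so a successful run satisfies
\[
\|A_1\Pi\|\ge\|A_1\|-\|(A_1-\wt A)(I-\Pi)\|\ge\frac\delta\pi(\log N-1)-\frac\delta3-\Delta.
\]
By indistinguishability, the right side is at most $\delta/3$.
\end{proof}

Thus the optimal excess error is $\frac\delta\pi\log\min\{k,\log n\}+\calo(\delta)$ whenever $q$ is at least the budget of Theorem~\ref{thm:lra} and $q+k\le n^{0.99}$. For fixed $k$ it is $\calo(\delta)$, although the norm of the same matrix cannot be estimated to that accuracy.

\section{Conclusions}\label{sec:conclusions}
An unmatched transpose retains most, but not all, of the information in the exact one. For the spectral norm, the loss is $\frac\delta\pi\log\log(n/q)$, and the Arnoldi projected norm is optimal up to $\calo(\delta)$. For rank-$k$ approximation, the loss is also capped by $\frac\delta\pi\log k$. The case $B=A$ quantifies how far near symmetry lifts the barriers of~\cite{HHT26}.

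The lower bounds are asymptotic, and their constants are large. At practical sizes, the main message is the positive one. For $n\le10^9$, the right side of \eqref{eq:upper} with $b=1$ is within $6.1\,\delta$ of $\|A\|$.

Several questions remain. We have determined the optimal accuracy, but not the least number of matvecs that attains it; in particular, the factor $(\beta/\delta)^{3/2}$ in Theorem~\ref{thm:lra} is unlikely to be sharp. The upper and lower exponents in Corollary~\ref{cor:relative} differ by a factor of order $\log(1/\eps)$. Finally, our hard matrices are dense and random. Can a shift be hidden in the structured mismatches that arise in tomography?

\end{document}
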